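# On the Time Needed for Endogenous Reconfiguration of Differential Drive Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the light-load coverage problem for $m$ differential drive robots in a square with uniformly distributed requests, as $m\to\infty$. The robots start with independent uniform headings, at uniformly random positions or on a grid. If each request goes to the robot that can reach it first, the waiting time has the optimal order $m^{-1/3}$ and an explicit limit law, but its mean is not optimal. We determine the exponent of the time needed to improve on this state.

With high probability, no reconfiguration in which the robots travel for an average time of at most $m^{-1/4-\varepsilon}$ improves the limit law at any deadline, however it is planned. In time $O(m^{-1/4})$, one centralized algorithm lowers the mean wait by a small constant factor, and another makes the probability of missing a fixed deadline of order $m^{-1/3}$ arbitrarily small.

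The lower bound rests on a container theorem for coverings by thin sets, which also locates two transitions from the disordered cost to the optimal one. The first occurs when the team is selected from $m^{4/3+o(1)}$ uniformly random robots. The second occurs in the stationary law of log-linear learning, at inverse temperature of order $\log m$.

## 1 Introduction

Savla and Frazzoli [17] observed that growth alone can force a robotic network to reorganize. Their setting is the light-load Dynamic Traveling Repairperson Problem [5], in which idle robots are placed so as to minimize the expected time to reach a random request. For differential drive (DD) robots they proved that the optimal cost is of order $m^{-1/3}$. They attained this order by replacing evenly spread stations with clusters of about $m^{1/3}$ robots. They called the switch an *endogenous reconfiguration*, compared it with the onset of order in locust swarms [7], and asked for a quantitative account of its onset. Related bounds for other vehicles appear in [8, 11].

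These works compare configurations that are already in place. Here we consider the passage from one to another: what must a disordered network spend before it can do better? For omni-directional sensors, the movement needed to repair a random deployment has been studied in [14, 15, 19]. There, the spacing between neighbors and the range that each must cover have the same order. A DD robot instead covers a thin set that crosses those of about $m^{1/3}$ others. We show that this makes disorder rigid.

We make three contributions. All concern point robots in a square, uniform requests, and $m\to\infty$.

First, we prove that every configuration which covers more area than a random one has a positive fraction of its robots in a set of poses of measure $m^{-1/3+o(1)}$. This set is determined by an arbitrarily small fraction of the robots.

Second, for independent uniform headings and either uniform or grid-like positions, we show that the time needed for a leading-order improvement is $m^{-1/4+o(1)}$. This is polynomially longer than the time needed to serve a request. It is polynomially shorter than the time needed to form the clusters of [17] from a uniform start. The configurations that attain it are built from Diophantine approximation.

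Third, we show that the cost passes from exactly the disordered value to exactly the optimal value, to leading order, when the size of a random pool or the precision of a noisy learning rule crosses an explicit scale.

Describing structured sets by small fingerprints is the idea of the hypergraph container method [2, 18]. The closest results we know are lower bounds on $\varepsilon$-nets for lines in random point sets [3, 4, 13], which concern exact incidences. We need the exact uncovered area for sets of positive width, and we construct the containers directly. The construction uses the Stein–Chen identity [9], the Efron–Stein inequality [10], and the classical $L^2$ smoothing property of averages along lines.

## 2 Problem Formulation and Preliminary Concepts

### Problem Formulation

Let $\mathcal Q=[0,1]^2$. We use the DD model of [17], with the half axle length and the wheel speed bound equal to one:
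$$\dot p=v(\cos\theta,\sin\theta),\qquad \dot\theta=\omega,\qquad |v|+|\omega|\le1 .$$
As in [17], collisions are ignored. A *pose* is an element $g=(p,\theta)$ of $G=\mathrm{SE}(2)$. We give $G$ the measure $dp\,d\theta/2\pi$, which is invariant under left and right multiplication. Thus $G_{\mathcal Q}=\mathcal Q\times S^1$ has measure one. We write $|\cdot|$ both for this measure and for area.

Let $\tau(g,q)$ be the least time needed to reach the point $q$ from $g$. Let $d(g,g')$ be the least time needed to reach the pose $g'$. Then $d$ is a left-invariant metric, and $\tau(g',q)\le d(g,g')+\tau(g,q)$. Also $\tau\le3$ on $G_{\mathcal Q}\times\mathcal Q$. Scaling a path by a factor $c$ multiplies the time it needs by at most $\max(1,c)$.

Throughout, we use the time scale
$$t=t_m=\Big(\frac{18}{13\,m}\Big)^{1/3}.$$
In a configuration $\mathbf g\in G^m$, a request at $q$ waits for time $W(\mathbf g,q)=\min_i\tau(g_i,q)$. The probability of missing the deadline $xt$, and the *coverage cost*, are
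$$U(\mathbf g,x)=|\{q\in\mathcal Q:W(\mathbf g,q)>xt\}|,\qquad T(\mathbf g)=t\int_0^\infty U(\mathbf g,x)\,dx .$$
Let $T_{\rm opt}$ be the minimum of $T$ over $G_{\mathcal Q}^m$. The letters $c,C$ denote positive constants independent of $m$, and "with high probability" means with probability tending to one.

### Reconfiguration from Disorder

A *disordered deployment* $\mathbf g^0$ has independent uniform headings, independent of the positions. Its positions $p_i\in\mathcal Q$ are of one of two kinds.

* **(U)** They are independent and uniform.
* **(R)** They are deterministic, and $\mathcal Q$ is partitioned into sets $\mathcal Q_i$ of area $1/m$, with $\mathcal Q_i$ inside the disc of radius $C_0m^{-1/2}$ about $p_i$. Here $C_0$ is fixed.

Case (R) includes square and honeycomb grids fitted to $\mathcal Q$. It therefore includes the honeycomb version of Median Stationing [17] with random headings.

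We shall see that $U(\mathbf g^0,x)\to e^{-x^3}$, so that $T(\mathbf g^0)/t\to\Gamma(4/3)\approx0.893$. Accordingly, call $\mathbf g$ **$\varepsilon$-improving** if
$$U(\mathbf g,x)<e^{-x^3}-\varepsilon\quad\text{for some }x\ge0 .$$
A configuration with $T(\mathbf g)\le(\Gamma(4/3)-\varepsilon)t$ is $\varepsilon'$-improving, where $\varepsilon'>0$ depends only on $\varepsilon$.

Theorem 3 shows that improving configurations cannot be reached from $\mathbf g^0$ in average time $m^{-1/4-\varepsilon}$. Theorems 5 and 6 reach them with every robot moving for time $O(m^{-1/4})$. The exponent has a simple origin. In time $s$, a robot can reach about $(s/t)^4$ essentially different poses. Only a fraction about $t$ of all poses helps, and $(s/t)^4t=1$ when $s=t^{3/4}$.

## 3 Lower Bounds

We first describe the reachable sets and collect three estimates. We then prove the container theorem and apply it.

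### Reachable Sets for the Robots

Let $R_s(g)=\{q:\tau(g,q)\le s\}$ and $B_s(g)=\{g':d(g,g')\le s\}$. We omit $g$ when it is the identity. In the frame of $g$, let $u$ be the coordinate along the heading and $y$ the coordinate across it. Define
$$H_s(g)=\{|u|\le s,\ |y|\le\varphi_s(u)\},\qquad
\varphi_s(u)=\begin{cases}(s+|u|)^2/8,&|u|\le s/3,\\ |u|(s-|u|),&s/3\le|u|\le s,\\ 0,&|u|\ge s.\end{cases}$$
Integration gives $|H_s|=13s^3/18$, so $m|H_{xt}|=x^3$. The following is a small-time form of known results on DD robots [1, 12].

**Lemma 1 (Small-time geometry).** *Fix $\eta\in(0,1)$. For all small $s$,*
$$H_{(1-\eta)s}\subset R_s\subset H_{(1+\eta)s}.$$
*Moreover, $B_s$ lies in the box $\{|u|\le s,\ |y|\le s^2,\ |\theta|\le s\}$ and contains the same box with $cs$ in place of $s$. In particular, $|B_s|\asymp s^4$.*

*Proof.* For a path of duration at most $s$, put $b=\int|v|$, $\tilde u=\int v$ and $\tilde y=\int v\theta$. The endpoint is $(\tilde u+O(s^3),\tilde y+O(s^4))$.

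The range of $\theta$ contains $0$ and has length at most $s-b$. The forward and backward distances are each at most $(b+|\tilde u|)/2$. Hence $|\tilde y|\le(s-b)(b+|\tilde u|)/2$, and the maximum of this over $b\ge|\tilde u|$ is $\varphi_s(\tilde u)$. Since $|\partial_u\varphi_s|\le s$ and $\partial_s\varphi_s\ge s/4$ for $|u|<s$, the endpoint lies in $H_{s+O(s^3)}$.

Conversely, let $(u,y)\in H_s$ with $u,y\ge0$, and put $\ell=\max(u,(s+u)/4)$. Back up by $\ell-u$, turn towards $(u,y)$, and drive to it. This takes at most $2\ell-u+y/\ell+O(s^3)\le s+O(s^3)$.

The outer box is immediate. The inner box follows from $H_s\supset\{|u|\le s/2,\ |y|\le s^2/8\}$ and a final turn in place. ∎

The union bound now gives $U(\mathbf g,x)\ge1-x^3-o(1)$, and hence $T_{\rm opt}\ge(3/4-o(1))t$.

### Three Estimates

For $z\ge0$ and integers $n\ge0$, put
$$h_z(n)=\int_0^1y^ne^{-zy}\,dy .$$
This lies in $[0,1/(n+1)]$ and decreases in $n$. Integrating the derivative of $y^ne^{-zy}$ gives the Stein–Chen identity
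$$n\,h_z(n-1)-z\,h_z(n)=e^{-z}-\mathbf 1_{\{n=0\}},\tag{1}$$
where the first term is zero for $n=0$.

A point covered $n$ times is missed by a random sample of rate $\alpha$ with probability $(1-\alpha)^n$. The next lemma recovers $h_z(n)$ from samples of arbitrarily small rate.

**Lemma 2 (Sparse samples suffice).** *Let $\eta,\alpha\in(0,1)$. There are $\alpha_1,\dots,\alpha_L\in(0,\alpha]$ and bounded measurable functions $c_1,\dots,c_L$ on $[0,\infty)$ such that*
$$\Big|h_z(n)-\sum_{l=1}^Lc_l(z)(1-\alpha_l)^n\Big|\le\eta\qquad\text{for all }z\ge0,\ n\ge0 .$$

*Proof.* Work in the space of sequences tending to zero, with the supremum norm. Suppose a summable sequence annihilates $(y^n)_n$ for every $y\in[1-\alpha,1)$. Its power series vanishes on an interval, so the sequence is zero. By the Hahn–Banach theorem, these geometric sequences span a dense subspace.

The family $\{h_z\}$ is totally bounded, because $0\le h_z(n)\le1/(n+1)$. Take a finite $\eta/2$-net of it, and approximate each net element to within $\eta/2$ from the span. Assign to $z$ the coefficients of the first net element within $\eta/2$ of $h_z$. ∎

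**Lemma 3 (Concentration of the uncovered mass).** *Let $\nu$ be a finite signed measure with total variation $\|\nu\|$, and let $A_1,\dots,A_n$ be measurable sets. Let $S$ contain each index independently with probability $\alpha$. Then*
$$\operatorname{Var}\ \nu\Big(\Big(\bigcup_{j\in S}A_j\Big)^{c}\Big)\le\|\nu\|\max_j|\nu|(A_j).$$

*Proof.* Put $M=\max_j|\nu|(A_j)$, $N=\sum_j\mathbf 1_{A_j}$ and $A_j'=A_j\setminus\bigcup_{i\in S\setminus\{j\}}A_i$. By the Efron–Stein inequality, the variance is at most
$$\alpha\sum_j\mathbb E\,\nu(A_j')^2\le M\alpha\sum_j\mathbb E\,|\nu|(A_j')=M\int N\alpha(1-\alpha)^{N-1}\,d|\nu| .$$
The last integrand is a binomial probability, so it is at most one. ∎

Fix $x>0$ and write $H=H_{xt}$. For a function $f$ on $\mathcal Q$, extended by zero, put
$$\langle f\rangle_g=\frac1{|H|}\int_{H(g)}f .$$
Divide $\mathcal Q$ into square *cells* of side $w$. Let $\bar f$ be the function obtained by averaging $f$ over each cell.

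**Lemma 4 (Few poses detect fine structure).** *If $\bar f=0$, then $\int_G\langle f\rangle_g^2\,dg\le C(w/t)\|f\|_2^2$.*

*Proof.* The set $H$ has width $O(t^2)$. Each of its sections parallel to the heading consists of at most two intervals, of length $O(t)$. If the heading makes the angle $\theta$ with the frequency $\xi$, then
$$|\widehat{\mathbf 1_H}(\xi)|\le Ct^2\min\big(t,\ 1/(|\xi||\cos\theta|)\big).$$
The mean square of this bound over $\theta$ is $O(t^5/|\xi|)$. By Plancherel's theorem,
$$\int_G\langle f\rangle_g^2\,dg\le\frac Ct\int\frac{|\hat f(\xi)|^2}{|\xi|}\,d\xi .$$
For smooth $\phi$, the Poincaré inequality on each cell gives
$$\Big|\int f\phi\Big|=\Big|\int f(\phi-\bar\phi)\Big|\le Cw\|f\|_2\|\nabla\phi\|_2 .$$
By duality, $\int|\hat f|^2|\xi|^{-2}\le Cw^2\|f\|_2^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

### The Structure of Improving Configurations

The next theorem is deterministic and applies to every configuration.

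**Theorem 1 (Containers).** *Fix $x>0$ and $\varepsilon,\delta\in(0,1)$, and put $\lambda=x^3$. For all large $m$, there is a family of at most $C^m$ rules with the following properties.*

1. *Each rule specifies a set $I\subset\{1,\dots,m\}$ with $|I|\le\delta m$. From the poses $(g_i)_{i\in I}$ alone, it computes a set $\mathcal C\subset G$ with $|\mathcal C|\le m^{-1/3+\delta}$.*
2. *Suppose the sets $H_{xt}(g_1),\dots,H_{xt}(g_m)$ leave an area of at most $e^{-\lambda}-\varepsilon$ uncovered in $\mathcal Q$. Then, for some rule, $g_i\in\mathcal C$ for at least $\varepsilon m/(2\lambda)$ indices $i$.*

*Proof.* **Parameters.** Choose $\eta\in(0,1)$ so small that
$$\frac{\varepsilon-2\eta}{\lambda}-8\eta\ge\frac{3\varepsilon}{4\lambda}.$$
Choose an integer $D$ with $(1-\delta/4)^D\le\eta$. Put $\alpha=\min(\delta/4,\eta/D)$, and take $\alpha_l,c_l$ from Lemma 2. None of these depends on $m$.

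Use cells of side $w=1/\lceil t^{\delta-2}\rceil$. Any set $H(g)$ occupies a fraction $O(t^\delta)$ of any cell.

Call $g$ and $g'$ *neighbors* if $H(g)$ meets $H(g')$ and their headings differ, modulo $\pi$, by at most $r=t^{1-\delta/2}$. Each pose is its own neighbor. The neighbors of a pose have positions in an $O(t)\times O(tr)$ rectangle, so they form a set of measure $O(t^2r^2)=O(t^{4-\delta})$. Poses that are not neighbors satisfy
$$|H(g)\cap H(g')|=O(t^4/r)=O(t^{\delta/2})\,|H|.\tag{2}$$

**The rules.** A rule is a tuple of index sets $(S_0,\dots,S_L)$ whose union $I$ has size at most $\delta m$. There are at most $2^{(L+1)m}$ rules. Write $H_i=H(g_i)$, and define on $\mathcal Q$
$$\Lambda=\frac4\delta\sum_{i\in S_0}\overline{\mathbf 1_{H_i}},\qquad
\psi=\sum_{l=1}^Lc_l(\Lambda)\prod_{i\in S_l}(1-\mathbf 1_{H_i}).$$
Let $\mathcal C$ consist of the neighbors of the poses $g_i$ with $i\in S_0$, together with all $g$ such that $\langle\psi-\bar\psi\rangle_g>\eta$.

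The first part has measure $O(mt^{4-\delta})=O(t^{1-\delta})$. Since $\psi$ is bounded independently of $m$, Lemma 4 and Chebyshev's inequality bound the measure of the second part by $O(w/t)=O(t^{1-\delta})$. This proves property 1.

For property 2, fix the configuration and put $N=\sum_i\mathbf 1_{H_i}$. Then $\int_{\mathcal Q}N\le\lambda$. We choose the rule at random.

**Choice of $S_0$.** Include each index independently with probability $\delta/4$. At every point, $\mathbb E\Lambda=\bar N$ and $\operatorname{Var}\Lambda\le Ct^\delta\bar N$. Hence $\mathbb E\|\Lambda-\bar N\|_1\to0$.

Call a robot *crowded* if more than $D$ robots are its neighbors. The expected number of crowded robots with no neighbor in $S_0$ is at most $\eta m$. For large $m$, we can therefore fix $S_0$ so that

* $|S_0|\le\delta m/2$;
* $\|\Lambda-\bar N\|_1\le\eta$;
* at most $2\eta m$ crowded robots have no neighbor in $S_0$.

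**Many robots see a bias.** Put
$$\Delta_i=\big\langle h_\Lambda(N-1)-\overline{h_\Lambda(N)}\big\rangle_{g_i}\le1 .$$
This is well defined, because $N\ge1$ on $H_i$. Jensen's inequality gives $\int_{\mathcal Q}e^{-\Lambda}\ge e^{-\lambda}-\eta$. Since $\Lambda$ is constant on cells,
$$\int_{\mathcal Q}\Lambda\,h_\Lambda(N)=\int_{\mathcal Q}\Lambda\,\overline{h_\Lambda(N)}\ge\int_{\mathcal Q}N\,\overline{h_\Lambda(N)}-\eta .$$
Integrate (1) over $\mathcal Q$ with $z=\Lambda$ and $n=N$. The hypothesis of property 2 yields
$$\varepsilon-\eta\le\frac\lambda m\sum_i\Delta_i+\eta .$$
Thus the set $\mathcal A=\{i:\Delta_i>4\eta\}$ has size at least $((\varepsilon-2\eta)/\lambda-4\eta)m$.

**A sparse sample detects the bias.** Give each robot an independent uniform label in $[0,1]$. For $l\ge1$, let $S_l$ be the set of robots with label at most $\alpha_l$.

Fix a robot $i$ that is not crowded. Define $\psi_i$ like $\psi$, with the same $\Lambda$, but omit the neighbors of $i$ from $S_1,\dots,S_L$. Then $\psi_i=\psi$ with probability at least $1-D\alpha\ge1-\eta$.

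Let $N_i$ be the sum of $\mathbf 1_{H_j}$ over the robots $j$ that are not neighbors of $i$. On $H_i$ we have $N_i\le N-1$. Lemma 2 and the monotonicity of $h_z$ give
$$\mathbb E\langle\psi_i\rangle_{g_i}\ge\langle h_\Lambda(N_i)\rangle_{g_i}-\eta\ge\langle h_\Lambda(N-1)\rangle_{g_i}-\eta,$$
$$\mathbb E\langle\bar\psi\rangle_{g_i}\le\big\langle\overline{h_\Lambda(N)}\big\rangle_{g_i}+\eta .$$

Both random variables have variance $o(1)$, uniformly in $i$ and in the configuration. To see this, apply Lemma 3 to each of their $L$ terms.

* For $\langle\psi_i\rangle_{g_i}$, use the measure on $\mathcal Q$ with density $c_l(\Lambda)\mathbf 1_{H_i}/|H|$. Its total variation is $O(1)$. By (2), its variation on $H_j$ is $O(t^{\delta/2})$ for every non-neighbor $j$.
* For $\langle\bar\psi\rangle_{g_i}$, use the density $c_l(\Lambda)\overline{\mathbf 1_{H_i}}/|H|$. The total variation is again $O(1)$. The density is constant on cells, so the variation on every $H_j$ is $O(t^\delta)$.

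Consequently, $\langle\psi-\bar\psi\rangle_{g_i}\ge\Delta_i-3\eta$ with probability at least $1-2\eta$. For $i\in\mathcal A$, this event implies $g_i\in\mathcal C$.

At most $2\eta m$ crowded robots lie outside $\mathcal C$. The expected number of robots in $\mathcal C$ is therefore at least $|\mathcal A|-4\eta m\ge3\varepsilon m/(4\lambda)$. The sets $S_1,\dots,S_L$ contain only labels at most $\delta/4$, so $|I|\le\delta m$ with high probability. Some outcome thus gives the required rule. ∎

### Limited Choice and Limited Time

A *menu* is a random list of poses of fixed length. Given at least $m$ menus, a *selection* takes one pose from each of $m$ distinct menus. The selection may depend on the contents of all the menus.

**Theorem 2 (Limited choice gives no improvement).** *Fix $\varepsilon,\gamma\in(0,1)$. Let $\mathcal M_1,\dots,\mathcal M_n$ be independent menus of total length at most $m^2$. Suppose that*
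$$\sum_j\mathbb P(\mathcal M_j\text{ meets }\mathcal C)\le m^{4/3-\gamma}|\mathcal C|\quad\text{for every measurable }\mathcal C\subset G.\tag{3}$$
*Then, for large $m$, the probability that some selection is $\varepsilon$-improving is at most $m^{-cm}$, where $c=c(\varepsilon,\gamma)>0$.*

*Proof.* An improvement can only occur at a deadline with $e^{-x^3}>\varepsilon$. Round that deadline up, with a small margin, to a fine grid. By Lemma 1, an $\varepsilon$-improving configuration then satisfies the hypothesis of Theorem 1(2), with $\varepsilon/2$ in place of $\varepsilon$, for some $x$ in a finite set depending only on $\varepsilon$.

Fix such an $x$ and put $\vartheta=\varepsilon/(4x^3)$. Choose $0<\delta<\min(\gamma,\vartheta)$ with $2\delta<(\gamma-\delta)(\vartheta-\delta)$.

There are at most $C^mm^{2\delta m}$ ways to specify a rule and the menu entries used by the robots in $I$. Condition on the menus containing these entries. This determines $\mathcal C$. If the rule is the one supplied by Theorem 1(2), at least $k=\lceil(\vartheta-\delta)m\rceil$ other menus meet $\mathcal C$. By independence and (3), this has probability at most
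$$\frac{(m^{1-\gamma+\delta})^k}{k!}\le C^m\,m^{-(\gamma-\delta)(\vartheta-\delta)m}.$$
The union bound completes the proof. ∎

**Theorem 3 (Lower bound on the reconfiguration time).** *Let $\mathbf g^0$ be a disordered deployment, and let $\varepsilon>0$. With high probability, no $\mathbf g\in G^m$ satisfying*
$$\frac1m\sum_{i=1}^md(g_i^0,g_i)\le m^{-1/4-\varepsilon}$$
*is $\varepsilon$-improving. In particular, the least value of $T(\mathbf g)/t$ over these configurations is at least $\Gamma(4/3)-o(1)$ in probability.*

*Proof.* The claim becomes stronger as $\varepsilon$ decreases, so assume $\varepsilon<1/6$. Put $s=m^{-1/4-\varepsilon/2}$. At most $m^{1-\varepsilon/2}$ robots have $d(g_i^0,g_i)>s$. Returning them to their initial poses changes $U(\mathbf g,x)$ by $o(1)$, uniformly for bounded $x$.

For each $i$, draw $g_i'$ uniformly from $B_s(g_i^0)$, independently of the other robots. Fix a small $\eta>0$. By Lemma 1 and a packing argument, $B_{2s}$ has an $\eta t$-net $F$ of size $O((s/t)^4)=O(m^{1/3-2\varepsilon})$. The menus $\mathcal M_i=g_i'F$ are independent, and every pose in $B_s(g_i^0)$ is within $\eta t$ of an entry of $\mathcal M_i$.

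Rounding to these entries increases waiting times by at most $\eta t$. For small $\eta$ and large $m$, an $\varepsilon$-improving $\mathbf g$ therefore gives an $\varepsilon/2$-improving selection.

It remains to verify (3). The densities of the $g_i'$ at a pose $g$ add up to
$$\frac1{|B_s|}\sum_i\mathbb P\big(g_i^0\in B_s(g)\big).$$
In case (U), this is at most $m$. In case (R), the event requires $p_i$ to lie in a given $2s\times2s^2$ rectangle. Since $s^2\le m^{-1/2}\le s$, that rectangle contains $O(s\sqrt m)$ of the positions. Each has a suitable heading with probability $O(s)$. The sum of the densities is thus $O(\sqrt m/s^2)=O(m^{1+\varepsilon})$.

Right multiplication preserves measure. In both cases, the left side of (3) is therefore $O(m^{4/3-\varepsilon})|\mathcal C|$, and Theorem 2 applies with $\gamma=\varepsilon/2$. The last assertion follows by applying the first with arbitrarily small $\varepsilon$. ∎

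**Remark 1.** Since $e^{-x^3}>0$ for every $x$, the worst-case wait of these configurations is not $O(m^{-1/3})$. The clusters of [17], placed on a grid, do have worst-case wait $O(m^{-1/3})$. For that criterion, the loss is an unbounded factor.

## 4 Algorithms and their Analyses

We begin with the algorithm that does not move the robots. We then give two algorithms that match Theorem 3, and finally treat selection and learning.

### The Fastest Responder (FR) Algorithm

Leave the robots at $\mathbf g^0$, and assign each request to the robot that can reach it first.

**Theorem 4 (Analysis of the FR algorithm).** *For a disordered deployment, $U(\mathbf g^0,x)\to e^{-x^3}$ for every $x\ge0$, and $T(\mathbf g^0)/t\to\Gamma(4/3)$. Both limits hold in probability.*

*Proof.* Theorem 3 gives the lower bounds, so it suffices to bound the expectations from above. Put $s=xt$. By independence,
$$\mathbb P\big(W(\mathbf g^0,q)>s\big)\le\exp\Big(-\sum_i\mathbb P\big(\tau(g_i^0,q)\le s\big)\Big).\tag{4}$$
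Fix $x>0$ and an interior point $q$. In case (U), the sum equals $m|R_s|$ for large $m$, which tends to $x^3$.

In case (R), the $i$th term is $f_s(|p_i-q|)$, where $f_s(\rho)$ is the fraction of the circle of radius $\rho$ about the origin that lies in $R_s$. Fix $\eta>0$. By scaling paths, $f_s(|p_i-q|)\ge f_{(1-\eta)s}(|p-q|)$ for large $m$ and all $p\in\mathcal Q_i$ with $|p-q|\ge\eta t$. The sum is thus at least $m$ times the area of $R_{(1-\eta)s}$ outside the disc of radius $\eta t$. Letting $\eta\to0$ shows that its lower limit is at least $x^3$.

For the tails, let $q\in\mathcal Q$ and $t\le s\le3$. The expected number of robots within $s/2$ of $q$ is at least $cms^2$. With probability at least $cs$, such a robot has a heading in $[\pi/2,3\pi/2]$ that is within $s/2$ of the line to $q$. It can then reach $q$ in time $s$, forwards or backwards. Hence, whenever $xt\le3$,
$$\mathbb P\big(\text{no robot with heading in }[\tfrac\pi2,\tfrac{3\pi}2]\text{ reaches }q\text{ in time }xt\big)\le Ce^{-cx^3}.\tag{5}$$
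Since $W\le3$, this bound allows us to integrate over $q$ and $x$. ∎

**Remark 2.** In [17], Median Stationing has a cost bounded away from zero because requests go to the nearest station. With fastest-responder dispatch, random headings already give the optimal order. They do not give the optimal constant. For clusters of $k$ robots, averaging the turning angle in the analysis of [17] gives the asymptotic bound $0.378\sqrt{k/m}+\pi/(4k)$, whose minimum is less than $0.82\,t$.

### Moving the Robots into Slots

Each of the next two algorithms draws a random collection of target poses, called *slots*, independently of the robots. It fills them by the following procedure, which has a parameter $K\ge1$.

In case (R), first move robot $i$ to an independent uniform point of $\mathcal Q_i$, restoring its heading. By Lemma 1, this takes time $O(m^{-1/4})$. In both cases the poses are now independent, their average law is uniform on $G_{\mathcal Q}$, and (5) still holds.

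Put $r=2\pi/\lceil2\pi m^{1/4}/K\rceil$. For each heading interval $[jr,(j+1)r)$, tile the plane by $r\times r^2$ rectangles with long side in the direction $jr$. A *block* is the product of such a rectangle and its interval. It has $d$-diameter $O(r)$. A block inside $G_{\mathcal Q}$ contains on average
$$\mu=mr^4/2\pi\sim K^4/2\pi$$
robots. In each such block, move as many robots as possible to distinct slots of the same block. Every robot travels for time $O(Km^{-1/4})$.

**Lemma 5 (Filling the slots).** *Suppose the slots form independent groups, each with at most $D\ge1$ slots in any block. Suppose the expected number of slots in a block is at most $(1+o(1))\mu$, uniformly over blocks. For fixed $x$, the expected area of the part of $\mathcal Q$ reachable in time $xt$ from vacant slots is at most*
$$C\sqrt D\,x^3/K^2+o(1),$$
*where $C$ is absolute.*

*Proof.* Let $X$ and $Y$ count the slots and the robots in a block inside $G_{\mathcal Q}$. Then $\operatorname{Var}X\le D\,\mathbb EX$ and $\operatorname{Var}Y\le\mu$. Hence $\mathbb E(X-Y)_+\le\sqrt{(D+1)\mu}+o(1)$.

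There are at most $m/\mu$ such blocks, and each slot reaches an area $(x^3+o(1))/m$. Slots in other blocks can only reach points of $\mathcal Q$ within $O(r)$ of its boundary. ∎

### The Sheared Columns (SC) Algorithm

Fix a small $a>0$, and put
$$\kappa=\pi a^2,\qquad J=\lceil m^{1/5}\rceil,\qquad b=\frac{(1+\kappa^2)J}{a^3mt}.$$
For each $i\in\mathbb Z$, draw independent uniform $\zeta_0,\zeta_1,\zeta_2\in[0,1]$. *Column* $i$ has a slot for every $0\le j<J$ and $k\in\mathbb Z$. Its position is
$$\big(iat,\ b(k+j\zeta_1+\zeta_2)\big),$$
and its heading is $\arctan\sigma_j$, where $\sigma_j=-\kappa+2\kappa(j+\zeta_0)/J$. Fill these slots as above.

Within a column, the vertical offsets for different $j$ are pairwise independent, but not jointly independent. The non-Poisson statistics of such linear sequences are well known; see [16]. We need only the following bound, in which $\|\cdot\|$ is the distance to $\mathbb Z$.

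**Lemma 6 (Gain from a linear sequence).** *Let $(\xi,\xi')$ be uniform on $(\mathbb R/\mathbb Z)^2$, let $0\le\ell<1$, and put $\lambda=J\ell$. Then*
$$\lambda-\tfrac38\lambda^2\le\mathbb P\big(\|\xi'+j\xi\|\le\ell/2\text{ for some }0\le j<J\big)\le\lambda .$$

*Proof.* Let $P$ be the set of integer pairs $(j,k)$ with $0\le j<J$ and $|\xi'+j\xi-k|\le\ell/2$. Its expected size is $\lambda$, which gives the upper bound.

Order $P$ by $j$. Consecutive points are not congruent modulo $2$, since their midpoint would also belong to $P$. Thus $\mathbf 1_{\{P\ne\emptyset\}}\ge|P|-Z$, where $Z$ counts the pairs of points of $P$ that are not congruent modulo $2$.

Two indices $j<j'$ both occur with probability $\ell^2$. If $j'-j$ is even, the parity of $k'-k$ is well defined on the torus. Translating $(\xi,\xi')$ by $(1,-j)/(j'-j)$ preserves the event and flips this parity. Such a pair therefore contributes $\ell^2/2$ to $\mathbb EZ$. There are at most $J^2/4$ index pairs with odd difference, and at most $J^2/4$ with even difference. Hence $\mathbb EZ\le3\lambda^2/8$. ∎

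**Theorem 5 (Analysis of the SC algorithm).** *For a disordered deployment, there are constants $a,K,c>0$ such that SC moves every robot for time $O(m^{-1/4})$ and produces $\mathbf g\in G_{\mathcal Q}^m$ with*
$$\limsup_{m\to\infty}\mathbb E\,T(\mathbf g)/t\le\Gamma(4/3)-c .$$

*Proof.* We first check Lemma 5, taking the columns as groups. We have $1/J\gg r$ and $b\asymp m^{-7/15}\gg r^2$, so a column has at most one slot in a block. Its expected number of slots per unit length and per radian is at most
$$\frac{(1+\kappa^2)J}{2\kappa b}=\frac{mat}{2\pi}.$$
If a block's headings meet $[-\kappa,\kappa]$, the columns cross its rectangle in total length $(1+o(1))r^3/(at)$. Other blocks contain no slots. Thus Lemma 5 applies with $D=1$.

Fix $x>0$, and put $x'=(1-\kappa^2)x$. For $q=(q_1,q_2)$, let $u_i=q_1/t-ia$. For large $m$, slot $(j,k)$ of column $i$ reaches $q$ in time $xt$ if $|u_i|\le x'$ and
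$$|q_2-\sigma_jtu_i-b(k+j\zeta_1+\zeta_2)|\le t^2\varphi_{x'}(u_i).\tag{6}$$
Indeed, in the frame of the slot, the first coordinate of $q$ is $tu_i\sqrt{1+\sigma_j^2}+O(t^2)$. The second is at most $t^2\varphi_{x'}(u_i)$ in absolute value. So $q$ lies in $H_s$ with $s=(\sqrt{1+\kappa^2}\,x'+o(1))t$, and Lemma 1 applies because $\sqrt{1+\kappa^2}\,x'<x$.

Divide (6) by $b$ and use Lemma 6. Column $i$ has a slot satisfying (6) with a probability $y_i\in[\lambda_i-3\lambda_i^2/8,\ \lambda_i]$, where
$$\lambda_i=\frac{2Jt^2\varphi_{x'}(u_i)}b=\frac{36\,a^3\varphi_{x'}(u_i)}{13(1+\kappa^2)} .$$
Put $A=\sum_i\lambda_i$ and $V=\sum_i\lambda_i^2$. The probability that no slot reaches $q$ in time is at most
$$\prod_i(1-y_i)\le1-\sum_iy_i+\sum_{i<j}y_iy_j\le1-A+\frac{A^2}2-\frac V8 .\tag{7}$$

The functions $A$ and $V$ have period $at$ in $q_1$. Over one period:

* The mean of $A$ is $a^2x'^3/(1+\kappa^2)=a^2x^3(1-O(a^4))$.
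* $A$ differs from its mean by $O(a^3x^2)$, since it is a Riemann sum and $\varphi_{x'}$ has total variation $O(x^2)$.
* The mean of $V$ is at least $ca^5x^5$.

All these constants are absolute. Using $1-y+y^2/2\le e^{-y}+y^3/6$, we find that the mean of the right side of (7) is at most
$$M(x)=e^{-a^2x^3}+Ca^6(x^3+x^9)-ca^5x^5 .$$

Robots with headings outside $[-\kappa-r,\kappa+r]$ are never assigned to slots, and they are independent of the slots. As in (4), they all miss an interior point with probability at most $e^{-(1-a^2)x^3}+o(1)$. Lemma 5 now gives
$$\limsup_{m\to\infty}\mathbb E\,U(\mathbf g,x)\le e^{-(1-a^2)x^3}M(x)+Cx^3/K^2 .$$
By (5), we also have $\mathbb E\,U(\mathbf g,x)\le Ce^{-cx^3}$ for large $m$, with constants independent of $K$. Integrating in $x$ and then letting $K\to\infty$ yields
$$\limsup_{K\to\infty}\ \limsup_{m\to\infty}\ \mathbb E\,T(\mathbf g)/t\le\Gamma(4/3)+Ca^6-ca^5 .$$
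Choose $a$ small, and then $K$ large. ∎

### The Dirichlet Lines (DL) Algorithm

Dirichlet's theorem states that, for every $z\in\mathbb R^2$ and integer $n\ge1$, some nonzero $v\in\mathbb Z^2$ satisfies $|v|_\infty\le n$ and $\|v\cdot z\|\le n^{-2}$. We turn this covering by strips into slots.

Fix an integer $k\ge1$. Put $b=1/\lceil1/t\rceil$ and $n=\lfloor(c_1/t)^{1/3}\rfloor$, where $c_1$ is a small absolute constant. Call a nonzero $v\in\mathbb Z^2$ with $|v|_\infty\le n$ *retained* if $|v/\gcd(v)|_\infty\ge n/k$.

Tile $\mathcal Q$ by squares of side $b$. In each square, with center $q_0$, independently draw a uniform rotation $\mathsf O$ and a uniform $\zeta\in[0,1)^2$. Put $z(q)=\mathsf O(q-q_0)/b+\zeta$. For every retained $v$, and every line $v\cdot z(q)=j\in\mathbb Z$ within distance $b$ of $q_0$, do the following.

1. Take the strip of half-width $b/(n^2|v|)$ about the line.
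2. Split it lengthwise into $\lceil n/|v|\rceil$ equal strips.
3. On the axis of each of these, put a slot at the point nearest $q_0$. Its heading is the direction of $\mathsf O^{-1}v$ rotated by $\pi/2$.

Fill the slots as above.

**Theorem 6 (Analysis of the DL algorithm).** *There is an absolute constant $x_0$ with the following property. For a disordered deployment and every $\varepsilon>0$, there are $k,K$ such that DL moves every robot for time $O_\varepsilon(m^{-1/4})$ and produces $\mathbf g$ with*
$$\limsup_{m\to\infty}\mathbb E\,U(\mathbf g,x_0)\le\varepsilon .$$

*Proof.* Suppose $q$ lies in a square, and $\|v\cdot z(q)\|\le n^{-2}$ for a retained $v$. In the frame of some slot, $q$ then has $|u|\le t$ and $|y|\le b/n^3\le2t^2/c_1$. By Lemma 1, that slot reaches $q$ in time $x_0t$, where $x_0$ depends only on $c_1$.

There are at most $8j$ primitive vectors of supremum norm $j$. The number of vectors that are not retained is thus at most
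$$\sum_{1\le j<n/k}8j\cdot\frac nj\le\frac{8n^2}k .$$
Each satisfies $\|v\cdot z(q)\|\le n^{-2}$ with probability $2n^{-2}$. By Dirichlet's theorem, the probability that no slot reaches $q$ in time is at most $16/k$.

We now check Lemma 5, taking the squares as groups. A retained vector produces slots with a uniform heading. Given that heading, they lie on a perpendicular segment through $q_0$ of length at most $4b$. Their expected number per unit length is at most $\lceil n/|v|\rceil|v|/b\le3n/b$.

For headings in a given block, this segment meets the block's rectangle in length at most $2r^2$. Only $O(r/b)$ squares can contribute, because $r^2\ll b\ll r$. Summing over the $O(n^2)$ vectors, the expected number of slots in the block is
$$O\Big(n^2\cdot\frac nb\cdot r^2\cdot r\cdot\frac rb\Big)=O(c_1\mu),$$
with an absolute constant. Fix $c_1$ so that this is at most $\mu$.

Two nonparallel retained vectors make an angle, modulo $\pi$, of at least $1/(2n^2)\asymp m^{-2/9}\gg r$. Hence the slots of one square in one block come from parallel vectors, and at most $2k$ of these are retained. The lines of each vector are at least $b/(\sqrt2n)\asymp m^{-4/9}$ apart. This is much larger than both $r^2$ and the strip width. Each vector therefore contributes slots from at most one line, and so at most $k$ slots.

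Lemma 5 applies with $D=2k^2$ and gives
$$\limsup_{m\to\infty}\mathbb E\,U(\mathbf g,x_0)\le\frac{16}k+\frac{Ckx_0^3}{K^2}.$$
Choose $k$ large, and then $K$ large. ∎

**Remark 3.** Theorems 3, 5 and 6 identify the exponent $1/4$. With time $m^{-1/4-\varepsilon}$, the probability of missing the deadline $x_0t$ cannot fall below $e^{-x_0^3}-o(1)$. With any time much larger than $m^{-1/4}$, it can be made to tend to zero.

Median Clustering takes longer to form. In case (U), the expected fraction of robots that can reach one of its $O(m^{2/3})$ prescribed stations in time $s$ is $O(m^{2/3}s^3)$. It therefore needs time of order at least $m^{-2/9}$.

### Pool Selection and Log-Linear Learning

We finish with two other mechanisms. In *pool selection*, $n\ge m$ robots have independent uniform poses in $G_{\mathcal Q}$, and the best $m$ of them are activated. Let $T_{\rm pool}$ be the resulting cost.

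In *log-linear learning* [6], a randomly chosen robot repeatedly redraws its pose in $G_{\mathcal Q}$, with density proportional to $\exp(-\beta mT(\mathbf g)/t)$. The factor $m/t$ makes one robot's share of the cost of order one. The stationary law $\mathbb P_\beta$ has density proportional to the same expression on $G_{\mathcal Q}^m$.

**Theorem 7 (Two transitions from disorder to optimality).** *Fix $\varepsilon>0$. The following limits hold in probability.*

1. *If $n\le m^{4/3-\varepsilon}$, then $T_{\rm pool}/t\to\Gamma(4/3)$. If $n\ge m^{4/3+\varepsilon}$, then $T_{\rm pool}/T_{\rm opt}\to1$.*
2. *Under $\mathbb P_\beta$, if $1\le\beta=o(\log m)$, then $T/t\to\Gamma(4/3)$. If $\beta/\log m\to\infty$, then $T/T_{\rm opt}\to1$.*

*The two regimes differ, since $\limsup T_{\rm opt}/t<\Gamma(4/3)$.*

*Proof.* The last assertion follows from Theorem 5.

Take an optimal configuration and a small $s>0$. Shrink the positions towards the center of $\mathcal Q$ by the factor $1-2s$, obtaining $\tilde{\mathbf g}$. The balls $B_s(\tilde g_i)$ lie in $G_{\mathcal Q}$. Scaling paths, and using $W\le3$ on the remaining border, gives
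$$T(\mathbf g)\le T_{\rm opt}+13s\quad\text{whenever }g_i\in B_s(\tilde g_i)\text{ for all }i.\tag{8}$$

For a small pool, apply Theorem 2 with menus of length one to get the lower bound. Theorem 4, applied to the first $m$ robots, gives the upper bound.

For a large pool, take $s=m^{-1/3-\varepsilon/8}=o(T_{\rm opt})$. The probability that some ball in (8) contains no robot is at most $m\exp(-cns^4)\to0$. Select one robot from each ball, and add others if some of these choices coincide.

For part 2, let $Z$ be the normalizing constant of $\mathbb P_\beta$. Theorem 4 gives, for each fixed $\eta>0$ and large $m$,
$$Z\ge\tfrac12\exp\big(-\beta m(\Gamma(4/3)+\eta)\big).$$
Therefore
$$\mathbb P_\beta\big(T/t\ge\Gamma(4/3)+2\eta\big)\le2e^{-\beta m\eta}\to0 .$$
By Theorem 2, the set of configurations with $T/t\le\Gamma(4/3)-\eta$ has measure at most $m^{-cm}$. Its $\mathbb P_\beta$-probability is at most $m^{-cm}/Z$, which tends to zero when $\beta=o(\log m)$.

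Finally, (8) with $s=m^{-1/2}$ gives
$$Z\ge\exp\big(-Cm\log m-\beta m(T_{\rm opt}/t+o(1))\big).$$
It follows that
$$\mathbb P_\beta(T\ge T_{\rm opt}+\eta t)\le\exp\big(Cm\log m-\beta m(\eta-o(1))\big),$$
which tends to zero when $\beta/\log m\to\infty$. ∎

## 5 Conclusion

A dense, disordered network of DD robots cannot be improved by adjustments on the scale of its response time. Its waiting-time law does not improve to leading order until the robots travel for time $m^{-1/4+o(1)}$, and Diophantine configurations give an improvement on that scale. The same rigidity produces a threshold at pool size $m^{4/3+o(1)}$, and a transition in the stationary law of log-linear learning at inverse temperature of order $\log m$.

Several questions remain. Our reconfiguration algorithms are centralized, and we have not determined the time needed to come close to $T_{\rm opt}$. Theorem 7 does not identify a critical value of $\beta/\log m$, and it says nothing about mixing time or hysteresis. It would also be interesting to find the corresponding exponent for double integrator robots, whose configuration keeps moving while it is rearranged.
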